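# Approximate MaxEnt Inverse Optimal Control and a Short Proof of its Excess Loss Bound (with a Correction)

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate maximum entropy inverse optimal control (MaxEnt IOC) replaces dynamic programming by regression, and feature expectations by Monte Carlo averages. Huang, Farahmand, Kitani and Bagnell stated a finite-sample bound on its excess loss. We give a short proof that needs no error propagation. The fitted action-value functions are exact for a perturbed reward, and one telescoping identity gives both the convexity of the loss and the bias of its estimated gradient. The bound as printed is false for long horizons, because a factor of the horizon is missing from its first term. We prove a bound that is stronger than the corrected statement, and that implies the printed one whenever the feature estimate used in the original proof holds. Two examples show that the correction is necessary and that the sampling assumption of the original proof cannot be dropped.

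## 1 Introduction

MaxEnt IOC fits a reward function to demonstrations by minimizing a convex loss built from a log-partition function [1, 2]. In a large state space, neither this function nor its gradient can be computed exactly. Huang et al. [3] therefore fit the value functions by regression (the backward pass) and estimate the gradient from simulated trajectories (the forward pass). Their Theorem 1 bounds the resulting excess loss.

Their proof, the only one we know, runs through twelve numbered results. It carries the regression errors backward to the value functions, then to the policies through the Jacobian of the softmax, and then forward to the state distributions. Sampling errors are handled by Rademacher complexity. The final step compares three parameter vectors and splits into cases.

The main contribution of this paper is a proof from two short lemmas. The first is a standard deviation bound for vector averages. The second compares the trajectory distributions of two MaxEnt policies directly, so errors in value functions, policies and parameters never have to be estimated. The only non-elementary result we quote is McDiarmid's inequality.

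The second contribution is a correction. The proof of Lemma 10 of [3] bounds the square of a sum of $T$ features by the sum of their squares. This loses a factor of $T$, and the printed theorem is false as a result, so it cannot be proved verbatim for all horizons. We restore the factor in the first term, remove the second term, and leave the third unchanged.

## 2 IOC with Approximate Backward and Forward Passes

Let $\mathcal X$ be a measurable state space, $\mathcal A$ a finite action set, $\mathcal P$ a transition kernel, $\nu$ an initial distribution and $T$ a horizon. A Markov policy $\sigma=(\sigma_t)_{t=1}^T$ induces a distribution $P_\sigma$, with expectation $\mathbb E_\sigma$, on trajectories $Z_{1:T}$, where $Z_t=(X_t,A_t)$.

Let $g:\mathcal X\times\mathcal A\to\mathbb R^d$ be a bounded measurable feature map. Put $\|g\|_{p,\infty}=\sup_z\|g(z)\|_p$ and $f(z_{1:T})=\sum_t g(z_t)$. We observe $n$ independent demonstrations from a distribution $\zeta$. The average of $f$ over them is $\hat b_n$, and $\bar b=\mathbb E_\zeta f$.

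Let $B\le T\|g\|_{2,\infty}$ be a constant such that $\|f\|_2\le B$ almost surely under $\zeta$ and every $P_\sigma$. The choice $B=T\|g\|_{2,\infty}$ is always allowed.

For a reward sequence $u=(u_t)_{t=1}^T$, soft value iteration starts from $V_{T+1}=0$ and sets
$$
Q_t=u_t+\mathcal PV_{t+1},\qquad V_t(x)=\log\sum_{a}e^{Q_t(x,a)},\qquad \pi_t(a|x)=e^{Q_t(x,a)-V_t(x)},\tag{1}
$$
where $\mathcal PV(x,a)=\int V(y)\,\mathcal P(dy|x,a)$. For the reward $u_t=r_\theta=\langle\theta,g\rangle$, we write $\log\mathcal Z_\theta=\int V_1\,d\nu$. Given $\lambda>0$, the loss is
$$
L(\theta,b)=\log\mathcal Z_\theta-\langle\theta,b\rangle+\frac\lambda2\|\theta\|_2^2 ,
$$
and $\theta^*$ minimizes $L(\cdot,\bar b)$.

At a parameter $\theta$, the backward pass starts from $\hat V_{T+1}=0$ and fits $\hat Q_t$ to the target $\tilde Q_t=r_\theta+\mathcal P\hat V_{t+1}$ by any regression method. It obtains $\hat V_t$ and $\hat\pi_t$ from $\hat Q_t$ as in (1). Regression errors are measured under a state distribution $\eta$, in the norm
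$$
\|Q\|_{2,2(\eta)}^2=\int\sum_aQ(x,a)^2\,d\eta(x).
$$
The forward pass averages $f$ over $N$ rollouts of $\hat\pi$. Calling this average $\hat f_N$, the estimated gradient is
$$
\nabla_\theta\tilde L(\theta,\hat b_n)=\hat f_N-\hat b_n+\lambda\theta .\tag{2}
$$
The procedure returns a parameter $\tilde\theta_n$ at which (2) vanishes. From now on $\hat Q_t$, $\tilde Q_t$, $\hat\pi$ and $\hat f_N$ refer to the returned parameter.

**Definition 1** (Concentrability)**.** For state distributions $\mu_1,\mu_2$ and $k\ge0$, let $C_{\mu_1,\mu_2}(k)$ be the least $C$ such that, starting from $\mu_1$ and following any policy for $k$ steps, the state has distribution at most $C\mu_2$. A bound that contains an infinite coefficient is read as vacuous.

We make explicit two conventions that the analysis in [3] uses.

* **(C1) The last step.** The regression bound also covers $t=T$, since $\varepsilon_{\rm reg}(T)$ occurs in (3) below. It can be taken to be zero if $\hat Q_T=r_\theta$. When $T=1$, (3) has no regression term and we take $\hat Q_1=r_\theta$.
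* **(C2) The rollouts.** Given $\hat\pi$, the $N$ rollouts are independent with distribution $P_{\hat\pi}$. This is the setting of Theorem 11 of [3], which is applied there at $\tilde\theta_n$.

**Theorem 1.** *Fix $\delta\in(0,1)$ and a state distribution $\mu$, and put $\ell=\ln(2/\delta)$. Under (C1) and (C2), suppose that $\|\hat Q_t-\tilde Q_t\|_{2,2(\eta)}\le\varepsilon_{\rm reg}(t)$ for each $t$. As in [3], let*
$$
\varepsilon^2=\|g\|_{1,\infty}^2(T+1)\left[\frac{|\mathcal A|^2}{4}\sum_{t=1}^{T-1}(T+1-t)^3C_{\nu,\mu}^2(t-1)\sum_{k=0}^{T-t}C_{\mu,\eta}(k)\,\varepsilon_{\rm reg}^2(t+k)+\frac{4T(8\ell+1)}{N}\right].\tag{3}
$$
*Then, with probability at least $1-\delta$,*
$$
L(\tilde\theta_n,\bar b)-L(\theta^*,\bar b)\le\frac{B^2(16\ell+2)}{\lambda n}+\frac{\varepsilon^2}{2\lambda}.\tag{4}
$$

The proof is in Appendix A. For comparison, the bound printed in [3] is
$$
\frac{16\,T\|g\|_{2,\infty}^2(16\ell+2)}{\lambda n}+\frac{2\sqrt{2T}\,\|g\|_{2,\infty}(\sqrt{8\ell}+1)\,\varepsilon}{\lambda\sqrt n}+\frac{\varepsilon^2}{2\lambda}.\tag{5}
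$$
Thus (4) implies the printed bound whenever $B\le4\sqrt T\|g\|_{2,\infty}$. This covers every problem with $T\le16$. It also covers every problem that satisfies $\|f\|_2\le\sqrt T\|g\|_{2,\infty}$, the estimate on which the original proof relies.

In general, repairing Lemma 10 of [3] replaces $T$ by $T^2$ in the first two terms of (5), and $4T$ by $4T^2$ in (3). The bound (4) is at most this repaired bound, term by term, for every horizon.

## 3 Counterexamples

In both examples the state space is finite, $\mu=\eta$ is uniform, and the backward pass is exact. Hence the concentrability coefficients are finite and $\varepsilon_{\rm reg}=0$. The proof of Theorem 1 does not use this section.

### 3.1 Dependence on the Horizon

Let $\mathcal X=\{-1,1\}$ and $g(x,a)=x$, with two actions. The state never changes, and it is initially uniform for both the demonstrator and the learner. The MaxEnt policy is uniform for every $\theta$. One batch of rollouts, independent of the demonstrations, therefore serves for all $\theta$, and (C2) holds.

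Here $\bar b=0$ and $L(\theta,\bar b)=T\log2+\lambda\theta^2/2$. With $S=\hat b_n-\hat f_N$, the root of (2) is $S/\lambda$ and its excess loss is $S^2/(2\lambda)$. Since $S$ is a weighted sum of independent uniform signs,
$$
\mathbb ES^2=T^2\Big(\frac1n+\frac1N\Big),\qquad \mathbb ES^4\le3(\mathbb ES^2)^2 .
$$
The Paley–Zygmund inequality states that $\mathbb P\{W\ge\mathbb EW/2\}\ge(\mathbb EW)^2/(4\mathbb EW^2)$ for $W\ge0$. Taking $W=S^2$ shows that, with probability at least $1/12$,
$$
L(\tilde\theta_n,\bar b)-L(\theta^*,\bar b)\ge\frac{T^2}{4\lambda}\Big(\frac1n+\frac1N\Big).
$$
For $\delta=1/20$ and $N=Tn$, the quantity (5) is at most $cT/(\lambda n)$ for an absolute constant $c$. So the printed bound fails for every $n$ and $\lambda$ once $T>4c$. At this confidence level, the example also shows that both sampling terms in (4) are sharp up to constants.

### 3.2 Dependence of the Root on the Rollouts

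One might hope to weaken (C2) by asking only that the rollouts have the right distribution at each fixed $\theta$. This is not enough.

Let $T=2$, $\mathcal A=\{0,\dots,K\}$, $\mathcal X=\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_K\}\subset\mathbb R^K$, $g(x,a)=x$ and $X_1=0$. Action $0$ leads to state $0$. Action $a\ge1$ leads to $\mathbf e_a$ with probability $2/3$ and to $-\mathbf e_a$ otherwise. The demonstrator always plays $0$, so $\hat b_n=\bar b=0$. Writing $\theta_0=0$, we have
$$
\pi_1(a|0)\propto e^{\theta_a/3},\qquad \mathcal Z_\theta=(K+1)\sum_ae^{\theta_a/3}.
$$
Use the same random seeds at every $\theta$. Rollout $i$ selects its actions by inverse transform sampling, and independent signs $\xi_{i,a}$ determine the outcome of each possible first action.

Given $N$, take $K$ so large that, with probability at least $0.9$, some $a$ has $\xi_{i,a}=-1$ for all $i$. Consider the least such $a$. Take $\lambda$ so small that, at $\theta=\mathbf e_a/\lambda$, all $N$ rollouts begin with $a$ with conditional probability at least $0.9$. On this event $\hat f_N=-\mathbf e_a$, so $\theta$ is a root of (2). Its excess loss is at least $L(\theta,0)-L(0,0)\ge1/(2\lambda)$.

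Such a root exists with probability at least $0.81$. Yet at $\delta=1/2$, both (4) and (5) are $O\big((1/n+1/N)/\lambda\big)$.

## 4 Discussion

The proof is short for two reasons. It compares whole trajectory distributions, which removes both recursions of [3]. It also applies strong convexity directly to the population loss, which removes the empirical minimizer and the case analysis.

The ingredients have precedents. Reading an action-value function as the exact solution for another reward is the idea behind the inverse soft Bellman operator of Garg et al. [4]. Liu [5, Proposition 22] uses it in the same form as we do. Our identity (6) is a version of the soft suboptimality lemma of Mei et al. [6], and of the return decomposition of Schlaginhaufen and Kamgarpour [7]. The scalar inequality in Lemma 3 is the classical comparison of symmetrized Kullback–Leibler divergence with triangular discrimination; see [8] for inequalities of this kind. Bounding suboptimality by a squared gradient is standard [9, Section 9.1.2], and [3] does so for the empirical loss. Lemma 2 and its proof are also standard [10].

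Several related analyses address other problems. Xie and Jiang [11] use a telescoping argument in place of stepwise error propagation in unregularized batch reinforcement learning. Zhao et al. [12] and Liu [13] exploit the quadratic dependence of KL-regularized suboptimality on estimation error. The work [7] proves $O(1/n)$ rates for the exact empirical minimizer in inverse reinforcement learning, assuming a positive definite Hessian in place of a ridge penalty. What we add is the short route through Lemma 3(b) to the guarantee of [3], together with its correction.

Convention (C2) is restrictive for an exact root, since the root is computed from the rollouts. Theorem 4 below therefore allows a nonzero estimated gradient. It applies to any parameter at which fresh rollouts are drawn.

## A Proofs

Section A.1 treats sampling error. Section A.2 bounds the bias that the backward pass causes in the forward pass. Section A.3 combines the two.

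### A.1 Deviation of a Vector-Valued Average

McDiarmid's inequality [14] states the following. If $F$ is a function of $m$ independent variables, and changing one variable changes $F$ by at most $c$, then $\mathbb P\{F>\mathbb EF+s\}\le\exp(-2s^2/(mc^2))$ for all $s>0$.

**Lemma 2.** *Let $Y_1,\dots,Y_m$ be i.i.d. vectors with $\|Y_i\|_2\le B$, and let $\ell>0$. With probability at least $1-e^{-\ell}$,*
$$
\Big\|\frac1m\sum_{i=1}^mY_i-\mathbb EY_1\Big\|_2\le\frac{B(1+\sqrt{2\ell})}{\sqrt m}.
$$

*Proof.* Call the left side $F$. By independence, $(\mathbb EF)^2\le\mathbb EF^2=\mathbb E\|Y_1-\mathbb EY_1\|_2^2/m\le B^2/m$. Apply McDiarmid's inequality with $c=2B/m$ and $s=B\sqrt{2\ell/m}$. $\square$

### A.2 Analysis of the Backward and Forward Passes

**Lemma 3.** *Let $u,u'$ be reward sequences such that $u_t(Z_t)$ and $u'_t(Z_t)$ are square integrable under every policy. Let $(V,\pi)$ and $(V',\pi')$ be given by (1), and put*
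$$
\Phi=\int V_1\,d\nu,\qquad \Phi'=\int V_1'\,d\nu,\qquad D=\sum_{t=1}^T(u'_t-u_t)(Z_t),\qquad M=\frac{P_\pi+P_{\pi'}}2 .
$$
*Then*

*(a) $\Phi'-\Phi\ge\mathbb E_\pi D$;*

*(b) $\|\mathbb E_{\pi'}f-\mathbb E_\pi f\|_2\le B\sqrt{\mathbb E_MD^2}$.*

*Proof.* Under any policy $\sigma$, (1) and the Markov property give
$$
\mathbb E_\sigma\sum_{t=1}^T\log\pi_t(A_t|X_t)=\mathbb E_\sigma\sum_{t=1}^T\big[u_t(Z_t)+V_{t+1}(X_{t+1})-V_t(X_t)\big]=\mathbb E_\sigma\sum_{t=1}^Tu_t(Z_t)-\Phi .
$$
(All terms are integrable under every policy, by backward induction: $|V_t|\le\log|\mathcal A|+\sum_a|Q_t(\cdot,a)|$, and a policy may play any fixed $a$ at time $t$.) The same identity holds for $\pi'$. The two trajectory distributions share their initial distribution and transitions, so $dP_{\pi'}/dP_\pi=\prod_t\pi'_t(A_t|X_t)/\pi_t(A_t|X_t)$. Therefore
$$
\mathbb E_\sigma\log\frac{dP_{\pi'}}{dP_\pi}=\mathbb E_\sigma D-(\Phi'-\Phi)\qquad\text{for every }\sigma.\tag{6}
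$$

For (a), take $\sigma=\pi$. The left side of (6) is then at most zero by Jensen's inequality.

For (b), write $dP_{\pi'}=(1+h)\,dM$ and $dP_\pi=(1-h)\,dM$, where $|h|<1$. Subtract (6) at $\sigma=\pi$ from (6) at $\sigma=\pi'$. The constant $\Phi'-\Phi$ cancels, which gives the equality in
$$
2\,\mathbb E_Mh^2\le\mathbb E_M\Big[h\log\frac{1+h}{1-h}\Big]=\mathbb E_M[hD]\le\sqrt{\mathbb E_Mh^2}\,\sqrt{\mathbb E_MD^2}.
$$
The first inequality holds because $h\log\frac{1+h}{1-h}=2(h^2+h^4/3+\cdots)$, and the last is Cauchy–Schwarz. Hence
$$
\|\mathbb E_{\pi'}f-\mathbb E_\pi f\|_2=2\|\mathbb E_M[hf]\|_2\le2B\sqrt{\mathbb E_Mh^2}\le B\sqrt{\mathbb E_MD^2}.\qquad\square
$$

We now apply the lemma to the backward pass. Let $r=r_{\tilde\theta_n}$, let $\pi$ be its exact MaxEnt policy, and put $\Delta_t=\hat Q_t-\tilde Q_t$. Then
$$
\hat Q_t=(r+\Delta_t)+\mathcal P\hat V_{t+1},
$$
so $\hat\pi$ is the exact MaxEnt policy for the rewards $r+\Delta_t$.

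Since $\nu\le C_{\nu,\mu}(0)\,\mu$, the distribution of $X_t$ under any policy $\sigma$ is at most $C_{\nu,\mu}(0)\,C_{\mu,\eta}(t-1)\,\eta$. Consequently
$$
\mathbb E_\sigma\Big(\sum_{t=1}^T\Delta_t(Z_t)\Big)^2\le T\sum_{t=1}^T\mathbb E_\sigma\Delta_t(Z_t)^2\le T\,C_{\nu,\mu}(0)\sum_{k=0}^{T-1}C_{\mu,\eta}(k)\,\varepsilon_{\rm reg}^2(1+k)\triangleq R^2 .\tag{7}
$$
Lemma 3(b), with $u_t=r$ and $u'_t=r+\Delta_t$, gives
$$
\|\mathbb E_\pi f-\mathbb E_{\hat\pi}f\|_2\le BR.\tag{8}
$$
This holds for each realization of $\tilde\theta_n$ and $\hat Q$, however they depend on the data.

### A.3 Analysis of the Regularized Loss

**Theorem 4.** *Keep the assumptions of Theorem 1, but let $\tilde\theta_n$ be any data-dependent parameter, not necessarily a root of (2). Put $\tau=\|\nabla_\theta\tilde L(\tilde\theta_n,\hat b_n)\|_2$ and $\kappa=1+\sqrt{2\ell}$. With probability at least $1-\delta$,*
$$
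L(\tilde\theta_n,\bar b)-L(\theta^*,\bar b)\le\frac1{2\lambda}\Big(\tau+BR+\frac{B\kappa}{\sqrt N}+\frac{B\kappa}{\sqrt n}\Big)^2 .\tag{9}
$$

*Proof.* Put $v=\mathbb E_\pi f-\bar b+\lambda\tilde\theta_n$ and $w=\theta^*-\tilde\theta_n$. Lemma 3(a) gives $\log\mathcal Z_{\theta^*}-\log\mathcal Z_{\tilde\theta_n}\ge\langle w,\mathbb E_\pi f\rangle$. Expanding the penalty and completing the square,
$$
L(\theta^*,\bar b)-L(\tilde\theta_n,\bar b)\ge\langle v,w\rangle+\frac\lambda2\|w\|_2^2\ge-\frac{\|v\|_2^2}{2\lambda}.
$$
By (2),
$$
v=\nabla_\theta\tilde L(\tilde\theta_n,\hat b_n)+(\mathbb E_\pi f-\mathbb E_{\hat\pi}f)+(\mathbb E_{\hat\pi}f-\hat f_N)+(\hat b_n-\bar b).
$$
The first term has norm $\tau$, and (8) bounds the second. Lemma 2 bounds the third (conditionally on $\hat\pi$) and the fourth, each with failure probability at most $e^{-\ell}=\delta/2$. $\square$

*Proof of Theorem 1.* It remains to compare constants. We have $\tau=0$, and Cauchy–Schwarz gives $\kappa^2\le\frac54(8\ell+1)$. Since $(x+y+z)^2\le3(x^2+y^2+z^2)$, the right side of (9) is at most
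$$
\frac1{2\lambda}\Big(3B^2R^2+\frac{4B^2(8\ell+1)}N\Big)+\frac{B^2(16\ell+2)}{\lambda n}.
$$
We check that the expression in large parentheses is at most $\varepsilon^2$, using $B\le T\|g\|_{1,\infty}$.

Its second summand is at most the Monte Carlo term of (3). If $T\ge2$ and $|\mathcal A|\ge2$, then $3\le(T+1)|\mathcal A|^2/4$. As $C_{\nu,\mu}(0)\ge1$, (7) gives
$$
3B^2R^2\le\|g\|_{1,\infty}^2(T+1)\frac{|\mathcal A|^2}4\,T^3\,C_{\nu,\mu}^2(0)\sum_{k=0}^{T-1}C_{\mu,\eta}(k)\,\varepsilon_{\rm reg}^2(1+k),
$$
which is the $t=1$ term of (3). If $T=1$ or $|\mathcal A|=1$, then $\hat\pi=\pi$, so (8) and (9) hold with $R$ replaced by $0$. This proves (4). $\square$

## References

[1] B. D. Ziebart, A. L. Maas, J. A. Bagnell, and A. K. Dey. Maximum entropy inverse reinforcement learning. In *AAAI*, 2008.

[2] B. D. Ziebart, J. A. Bagnell, and A. K. Dey. The principle of maximum causal entropy for estimating interacting processes. *IEEE Trans. on Information Theory*, 59(4):1966–1980, 2013.

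[3] D.-A. Huang, A.-m. Farahmand, K. M. Kitani, and J. A. Bagnell. Approximate MaxEnt inverse optimal control and its application for mental simulation of human interactions. In *AAAI*, 2015. Result numbers refer to the extended version with proofs.

[4] D. Garg, S. Chakraborty, C. Cundy, J. Song, and S. Ermon. IQ-Learn: Inverse soft-Q learning for imitation. In *NeurIPS*, 2021.

[5] A. Liu. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603, 2026.

[6] J. Mei, C. Xiao, Cs. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. In *ICML*, 2020.

[7] A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

[8] F. Topsøe. Some inequalities for information divergence and related measures of discrimination. *IEEE Trans. on Information Theory*, 46(4):1602–1609, 2000.

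[9] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[10] J. Shawe-Taylor and N. Cristianini. *Kernel Methods for Pattern Analysis*. Cambridge University Press, 2004.

[11] T. Xie and N. Jiang. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. In *UAI*, 2020.

[12] H. Zhao, C. Ye, W. Xiong, Q. Gu, and T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. In *ICML*, 2025.

[13] A. Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480, 2026.

[14] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.
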